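# Along which direction should value iteration project? The recursive Bellman Residual view

Claude

*Autonomous unpublished manuscript*

## Abstract

Scherrer (2010) showed that the Temporal Difference and Bellman Residual solutions are fixed points of the Bellman operator composed with two different projections onto the feature space. We ask whether a good choice of projection direction can remove the divergence of projected value iteration, for arbitrary features and changing policies. No direction computed from the current policy alone does so. With $m$ features, a direction that carries one $m\times m$ matrix between iterations does.

Our main result bounds the mean projection error of this method by $K$ times the smallest Bellman Residual of any sequence of functions in the feature space. For the horizon $H=1/(1-\gamma)$ we obtain
$$K=O\big(\min\{m\sqrt{\ln(1+H/m)},\,m^{3/2}\}\big),$$
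while every reward-independent choice of directions has $K=\Omega(\min\{m,\sqrt{mH}\})$. The optimal factor is thus of order $\sqrt{mH}$ when $H\le m$, and it stays bounded as $\gamma\to1$. Value iteration with arbitrary features then has a performance guarantee that is linear in $H$ and involves no inherent Bellman error.

## Introduction

We consider value iteration with a linear approximation of the value function in a Markov Decision Process (MDP). Each iteration applies a Bellman operator and projects the result onto the feature space. With a least squares projection, this scheme can diverge on two states (Tsitsiklis & Van Roy, 1996).

Scherrer (2010) observed that the **direction** of the projection is a free parameter. One direction leads to the Temporal Difference (TD) solution, and another to the minimizer of the Bellman Residual (BR). That study concerns the fixed points obtained for one policy. Here we consider the iteration itself. **Can the directions be chosen so that value iteration is safe for all features, and how much accuracy is then lost by projecting at every step?**

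Section 1 makes the question precise. Section 2 gives two examples that limit what one can hope for. Section 3 introduces a recursive direction, relates it to the BR and proves its stability. Section 4 holds the main results: upper and lower bounds on the loss of accuracy, and their consequence for control. Section 5 returns to a single policy and compares the new direction with those of TD and BR.

## 1. Framework and Notations

**The model.** There are $N$ states, a discount factor $0<\gamma<1$ and a **horizon** $H=1/(1-\gamma)$. We are given a sequence of Bellman operators
$$\mathcal T_sv=r_s+\gamma P_sv,\qquad s=1,2,\dots,$$
where $r_s\in\mathbb R^N$ and $P_s$ is a stochastic matrix. The exact values are $v_0=0$ and $v_s=\mathcal T_sv_{s-1}$.

The sequence is arbitrary. It is constant in policy evaluation, and it is prescribed in backward induction for a time-dependent problem. In value iteration, $\mathcal T_s$ is the operator of a policy that is greedy for the current approximation. Taking state-action pairs as states covers action values.

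**Approximation scheme.** The **feature** matrix $\Phi$ has size $N\times m$ and rank $m$, and $S$ is its range. Write $M'$ for the transpose of $M$. If $X'\Phi$ is invertible, then $\Pi_X=\Phi(X'\Phi)^{-1}X'$ is the projection onto $S$ orthogonally to the columns of $X$. Every linear projection onto $S$ has this form. We study the iteration
$$\hat v_0=0,\qquad \hat v_s=\Pi_{X_s}\mathcal T_s\hat v_{s-1},\tag{1}$$
and its **projection errors** $\epsilon_s=\hat v_s-\mathcal T_s\hat v_{s-1}$.

For a distribution $\xi$ on the states, let $\Xi=\operatorname{diag}(\xi)$ and $\|f\|_\xi^2=f'\Xi f$. The two directions identified by Scherrer (2010) are
$$X_{TD}=\Xi\Phi,\qquad X_{BR}=\Xi(\Phi-\gamma P\Phi).$$
Neither depends on the reward. Accordingly, a **rule** is any way of choosing $X_s$ from $\Phi$, $\gamma$ and $P_1,\dots,P_s$. Some such restriction is needed: a direction chosen after seeing the vector to be projected can send any vector outside $S$ to any point of $S$.

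**Error measures.** Fix a number $t$ of iterations and let $\omega_s=(1-\gamma)\gamma^{t-s}$ for $1\le s\le t$. These weights sum to at most 1. The usual max-norm analysis of approximate value iteration bounds the final error in terms of the **mean projection error**
$$\bar\epsilon_t=\sum_{s=1}^t\omega_s\|\epsilon_s\|_\infty .$$
We compare it with what the feature space allows in hindsight. A **path** is a sequence $u=(u_0,\dots,u_t)$ in $S$ with $u_0=0$. Its residuals are $\delta_s(u)=u_s-\mathcal T_su_{s-1}$. The **best residual** is
$$\mathcal E_t=\min_u\Big(\sum_{s=1}^t\omega_s\|\delta_s(u)\|_\infty^2\Big)^{1/2}.$$
Write $\operatorname{dist}(f,S)$ for the max-norm distance from $f$ to $S$. Choosing for $u_s$ the point of $S$ closest to $v_s$ gives
$$\mathcal E_t\le(1+\gamma)\max_{s\le t}\operatorname{dist}(v_s,S).\tag{2}$$
So $\mathcal E_t$ is small as soon as the exact values are close to $S$. By contrast, the *inherent Bellman error* $\sup_{f\in S}\operatorname{dist}(\mathcal T_sf,S)$ is infinite unless $P_sS\subset S$.

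**Weighting distributions.** Let $V_s=S+P_sS$. We use distributions $\xi_s$ such that
$$\|f\|_\infty^2\le\kappa\|f\|_{\xi_s}^2\qquad\text{for all }f\in V_s.\tag{3}$$
By the theorem of Kiefer & Wolfowitz (1960), every $d$-dimensional subspace of $\mathbb R^N$ admits a distribution that satisfies this inequality with $\kappa=d$. Hence **one can always take $\kappa=2m$**, with $\xi_s$ depending only on $\Phi$ and $P_s\Phi$.

## 2. Two examples

Our examples rest on a classical fact, which goes back to Sobczyk (1941).

**Lemma 1.** *If $k$ is a power of two, there is a $k$-dimensional subspace $F_k\subset\mathbb R^{2k}$ such that every projection $\Pi$ onto $F_k$ has $\|\Pi\|_\infty\ge\sqrt{k/2}$.*

**Proof.** Let $U$ be the Sylvester–Hadamard matrix of order $2k$, scaled to have entries $\pm(2k)^{-1/2}$. It is symmetric, orthogonal and of trace zero, so $F_k=\ker(U-I)$ has dimension $k$. Since $U\Pi=\Pi$,
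$$k=\operatorname{tr}(U\Pi)\le(2k)^{-1/2}\sum_{i,j}|\Pi_{ij}|\le\sqrt{2k}\,\|\Pi\|_\infty.\qquad\blacksquare$$

In examples we may use any matrix $M$ with $\|M\|_\infty\le1$ as a transition matrix. Indeed, replace each state $i$ by two mirror states $(i,+)$ and $(i,-)$. Move from $(i,\pm)$ to $(j,\pm\operatorname{sign}M_{ij})$ with probability $|M_{ij}|$, and split the remaining probability equally between $(1,+)$ and $(1,-)$. This stochastic matrix maps $(f,-f)$ to $(Mf,-Mf)$. If the features and the rewards have the form $(f,-f)$, so do all the iterates.

**Example 1.** Consider a rule that computes $X_s$ as a fixed function of the last $\ell$ transition matrices. The case $\ell=1$ includes $X_{TD}$ and $X_{BR}$, even when $\xi$ is tailored to the current policy.

Write vectors as pairs $(x,y)\in\mathbb R^{2k}\times\mathbb R^{2k}$ and let $S=\mathbb R^{2k}\times F_k$, so that $m=3k$. Let $P_a(x,y)=(0,x)$, and let $\Pi$ be the projection selected when the last $\ell$ matrices are $I,\dots,I,P_a$. The map from $x$ to the second block of $\Pi(0,x)$ is a projection onto $F_k$. By Lemma 1, it sends some $z$ with $\|z\|_\infty=1$ to a vector with an entry $\lambda\ge\sqrt{m/6}$, say at index $j$. Define $P_b(x,y)=(y_jz,0)$.

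Take $r_1=(z,0)$ and no reward afterwards. From step 2 on, repeat the pattern made of $\ell-1$ identities, then $P_a$, then $P_b$. As $I$ and $P_b$ map $S$ into $S$, the projections have no effect at those steps. Each period therefore multiplies $(z,0)$ by $\gamma^{\ell+1}\lambda$. The exact values tend to zero, but the iterates diverge whenever $\gamma^{\ell+1}\sqrt{m/6}>1$. For large $m$ and $H$, a safe rule must thus depend on transition matrices that are of order $H\ln m$ steps old.

**Example 2.** One might hope for a guarantee that only requires the *optimal* values to be close to $S$. No rule provides one for time-dependent control problems.

Let $m$ be a power of two with $\gamma^2m>8$, and let $S=\{(f,-f):f\in F_m\}$. At step 1 there is one action, with a reward $r_1\in S$ of small norm $\eta>0$. At step $s\ge2$, let $b=\|\hat v_{s-1}\|_\infty$. Then $\hat v_{s-1}$ equals $b$ at some state $j$ and $-b$ at its mirror. Offer two actions in every state $i$:

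- jump to the mirror of $j$, with reward $0$;
- jump to $j$, with reward $\gamma b\,(g_i/2-1)$, where $\|g\|_\infty=1$.

The second action is the greedy one whatever $g$ is, so $P_s$ and $X_s$ do not depend on $g$. Since $\hat v_s=\frac{\gamma b}2\Pi_{X_s}g$, Lemma 1 provides a $g$ for which $\|\hat v_s\|_\infty\ge\gamma\sqrt{m/8}\;b$. The iterates reach norm $2/3$ with all rewards in $[-1,1]$. Yet the best immediate reward is zero after step 1, so the optimal values stay within $\eta$ of $0\in S$.

A general guarantee therefore needs a rule with memory, and an assumption that goes beyond the optimal values. The quantity $\mathcal E_t$ refers to the policies that the iteration actually meets.

## 3. A Recursive Direction and its Stability

Set $B_1=0$ and define
$$
\begin{aligned}
B_s&=\big(A_{s-1}+\gamma\,\Phi'P_s'\Xi_sP_s\Phi\big)^{-1}\Phi'P_s'\Xi_s\Phi\qquad(s\ge2),\\
X_s&=\Xi_s(\Phi-\gamma P_s\Phi B_s),\\
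A_s&=X_s'\Phi .
\end{aligned}\tag{4}
$$
We call this the **recursive BR rule**. Replacing $B_s$ by $0$ would give $X_{TD}$, and replacing it by $I$ would give $X_{BR}$. The rule uses the same one-step moments as BR, and its only memory is the $m\times m$ matrix $A_{s-1}$. Unless stated otherwise, $\hat v_s$ now denotes its iterates.

**Proposition 1.** *The matrices $A_s$ are symmetric positive definite. For every $t$, the iterate $\hat v_t$ is the end point of the unique path that minimizes*
$$J_t(u)=\sum_{s=1}^t\gamma^{t-s}\|\delta_s(u)\|_{\xi_s}^2 .$$

**Proof.** By (3), the quadratic part of $J_t$ vanishes only if $u_s=\gamma P_su_{s-1}$ for all $s$, that is if $u=0$. So the minimizer is unique.

Write $\hat v_s=\Phi w_s$. We show by induction that the minimum of $J_s$ over the paths ending at $\Phi w$ is $(w-w_s)'A_s(w-w_s)$ plus a constant. For $s=1$ this is ordinary least squares.

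For $s\ge2$, put $u_{s-1}=\Phi(w_{s-1}+z)$ and $f=\Phi w-\mathcal T_s\hat v_{s-1}$. Up to a constant, the minimum is
$$\min_z\Big\{\|f-\gamma P_s\Phi z\|_{\xi_s}^2+\gamma\,z'A_{s-1}z\Big\}=f'Q_sf,\tag{5}$$
where
$$Q_s=\Xi_s-\gamma\,\Xi_sP_s\Phi\big(A_{s-1}+\gamma\,\Phi'P_s'\Xi_sP_s\Phi\big)^{-1}\Phi'P_s'\Xi_s .$$
Identity (5) holds for every $f\in\mathbb R^N$. We have $Q_s\Phi=X_s$, hence $A_s=\Phi'Q_s\Phi$. If (5) vanishes for some $f\in S$, then $z=0$ and $\|f\|_{\xi_s}=0$, so $f=0$. Thus $A_s$ is positive definite. As a function of $w$, the quantity (5) is smallest at $A_s^{-1}X_s'\mathcal T_s\hat v_{s-1}$, which is $w_s$ by (1). $\blacksquare$

The minimizing path changes with $t$, and the iteration only computes its end point. This is enough to inherit the stability of BR.

**Proposition 2.** *For every path $u$,*
$$\|\hat v_t-u_t\|_\infty\le\sqrt\kappa\,H\Big(\sum_{s=1}^t\omega_s\|\delta_s(u)\|_{\xi_s}^2\Big)^{1/2}.$$
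*In particular,*
$$\|\hat v_t\|_\infty\le\sqrt\kappa\,H\max_{s\le t}\|r_s\|_\infty\qquad\text{and}\qquad\|\hat v_t-v_t\|_\infty\le(1+\sqrt\kappa)\,H\,\mathcal E_t .$$

**Proof.** Since $\Pi_{X_s}u_s=u_s$, the differences $\hat v_s-u_s$ obey (1) with the same transition matrices, the same directions and the rewards $-\delta_s(u)$. Their projection errors are still $\epsilon_s$. For the first claim, we may therefore assume that the given path is zero.

Equip $\mathcal V=V_1\times\dots\times V_t$ with the Euclidean norm $|f|^2=\sum_s\omega_s\|f_s\|_{\xi_s}^2$. Let $\mathcal V_s$ be the subspace of sequences that vanish after step $s$. To any path $(u_0,\dots,u_s)$ associate the element $f\in\mathcal V_s$ with $f_q=u_q-\gamma P_qu_{q-1}$ for $q\le s$. These elements form a subspace $\mathcal U_s\subset\mathcal V_s$. The end point of the path is recovered by the linear map
$$\Gamma_sf=\sum_{q\le s}\gamma^{s-q}P_s\cdots P_{q+1}f_q .$$
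By (3), the relation $\omega_s\gamma^{s-q}=\omega_q$ and the Cauchy–Schwarz inequality, every $f\in\mathcal V$ satisfies
$$\omega_s\|\Gamma_sf\|_\infty\le\sqrt\kappa\sum_{q\le s}\omega_q\|f_q\|_{\xi_q}\le\sqrt\kappa\,|f| .\tag{6}$$

Let $\bar r_s$ be the $\xi_s$-orthogonal projection of $r_s$ onto $V_s$, and let $\bar r=(\bar r_1,\dots,\bar r_t)$. Up to an additive constant and a positive factor, $J_s$ is the function $|f-\bar r|^2$ of $f\in\mathcal U_s$. Proposition 1 then reads
$$\hat v_s=\Gamma_s\big(\operatorname{proj}_{\mathcal U_s}\bar r\big),\tag{7}$$
where $\operatorname{proj}$ denotes orthogonal projection in $\mathcal V$. As $\omega_t=1/H$, (6) gives $\|\hat v_t\|_\infty\le\sqrt\kappa H|\bar r|$, and the first claim follows.

The second claim is the case $u=0$. The third follows from the first and from $\|u_t-v_t\|_\infty\le H\sum_s\omega_s\|\delta_s(u)\|_\infty$, applied to the path that defines $\mathcal E_t$. $\blacksquare$

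A single projection onto $S$ can be chosen with norm at most $\sqrt m$ (Kadec & Snobar, 1971), and Lemma 1 shows that this order is needed. Bounding the steps of (1) one at a time would cost this factor at every iteration. With the recursive BR rule, the factor $\sqrt{2m}$ appears only once.

## 4. The price of projecting at every step

Proposition 2 says that the iterates follow the values of the policies that were used. To know that these policies are good, we need to bound the projection errors. A bound deduced directly from Proposition 2 would carry a factor $H$. Our main result removes it.

**Proposition 3.** *For all features, all sequences of Bellman operators and all $t$, the recursive BR rule satisfies $\bar\epsilon_t\le K\mathcal E_t$, where*
$$K=1+\sqrt\kappa\,(2+\Lambda),\qquad\Lambda=\min\Big\{\sqrt{2m\ln(1+H/m)},\ 2\pi m\Big\}.$$
*With $\kappa=2m$, this gives*
$$K\le1+2\sqrt{2m}+\min\Big\{2m\sqrt{\ln(1+H/m)},\ 9m^{3/2}\Big\}.$$

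The idea is as follows. Each new operator revises the minimizing path of Proposition 1, and the projection error is the accumulated effect of this revision. Successive revisions are orthogonal, and they can reach back across a given step only through $m$ dimensions. Few of them can therefore reach far into the past. The next lemma quantifies this.

**Lemma 2.** *Let $e^1,\dots,e^t\in\mathcal V$ be pairwise orthogonal, with norms at most 1. Assume that for every $k$, the projections of $e^{k+1},\dots,e^t$ onto $\mathcal V_k$ span a space of dimension at most $m$. Let $a_{qs}=\sqrt{\omega_q}\,\|e^s_q\|_{\xi_q}$ be the norm in $\mathcal V$ of the $q$-th component of $e^s$. Then every nonnegative $y\in\mathbb R^t$ satisfies*
$$\sum_{q<s}\sqrt{\omega_q}\;a_{qs}\,y_s\le\Lambda\|y\|_2 .$$

**Proof.** By scaling and continuity, assume that $\|y\|_2=1$ and that all $y_s$ are positive. Let $M_k$ map $(z_s)_{s>k}$ to the projection of $\sum_{s>k}z_se^s$ onto $\mathcal V_k$. This operator has norm at most 1 and rank at most $m$.

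*First bound.* The squared Frobenius norm of $M_k$ is at most $m$, that is
$$\sum_{q\le k<s}a_{qs}^2\le m\qquad\text{for every }k.$$
For $q\le s$, put $c_{qs}=m\omega_s+\sum_{k=q}^{s-1}\omega_k$. Since $\sum_qa_{qs}^2\le1$,
$$\sum_{q<s}c_{qs}a_{qs}^2\le m\sum_s\omega_s+\sum_k\omega_k\sum_{q\le k<s}a_{qs}^2\le2m .$$
For fixed $s$, we have $\omega_q=c_{qs}-c_{q+1,s}$ and $\sum_{k<s}\omega_k\le H\omega_s$. Hence
$$\sum_{q=1}^{s-1}\frac{\omega_q}{c_{qs}}\le\sum_{q=1}^{s-1}\ln\frac{c_{qs}}{c_{q+1,s}}=\ln\frac{c_{1s}}{c_{ss}}\le\ln\Big(1+\frac Hm\Big).$$
The Cauchy–Schwarz inequality now gives
$$\sum_{q<s}\sqrt{\omega_q}\,a_{qs}y_s\le\Big(\sum_{q<s}c_{qs}a_{qs}^2\Big)^{1/2}\Big(\sum_{q<s}\frac{\omega_q\,y_s^2}{c_{qs}}\Big)^{1/2}\le\sqrt{2m\ln(1+H/m)} .$$

*Second bound.* Let $Z$ be a nonnegative matrix supported on the pairs $q\le k<s$, for some $k$. We claim that
$$\sum_{q,s}Z_{qs}a_{qs}\le m\|Z\|_2,\tag{8}$$
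where $\|Z\|_2$ is the spectral norm. Let $n_{qs}\in\mathcal V$ be the $q$-th component of $e^s$ scaled to unit norm, or zero if that component vanishes. Define $Rz=\sum_{q,s}Z_{qs}z_sn_{qs}$. Components with different indices $q$ are orthogonal, so
$$|Rz|^2\le\sum_q\Big(\sum_sZ_{qs}|z_s|\Big)^2\le\|Z\|_2^2\|z\|_2^2 .$$
The left side of (8) is the trace of $R^*M_k$, an operator of rank at most $m$ and norm at most $\|Z\|_2$. This proves (8).

Now place consecutive intervals $Y_1,I_1,Y_2,I_2,\dots,Y_t,I_t$ on the real line, where $Y_s$ has length $y_s^2$ and $I_q$ has length $\omega_q$. Their union has length at most 2. For $x$ in this union, define
$$Z^x_{qs}=\frac1{\sqrt{\omega_q}\,y_s}\int_{I_q}\int_{Y_s}\frac{\mathbf 1\{\alpha<x<\beta\}}{\beta-\alpha}\,d\beta\,d\alpha .$$
These matrices have three properties.

- If $x\in I_k\cup Y_{k+1}$, with $I_0$ and $Y_{t+1}$ empty, then $Z^x$ is supported on $q\le k<s$.
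- We have $\|Z^x\|_2\le\pi$. Indeed, by Hilbert's inequality the kernel $1/(a+b)$ has norm $\pi$ on $L^2(0,\infty)$. With $a=x-\alpha$ and $b=\beta-x$, the matrix $Z^x$ represents this kernel between two orthonormal families, the normalized indicators of the intervals.
- For $q<s$, the interval $I_q$ lies to the left of $Y_s$, so $\int Z^x_{qs}\,dx=\sqrt{\omega_q}\,y_s$.

Applying (8) to $Z^x$ and integrating over $x$ gives the bound $2\pi m$. $\blacksquare$

**Proof of Proposition 3.** We keep the notation of the proof of Proposition 2. After subtracting the path that defines $\mathcal E_t$, we may assume that $\sum_s\omega_s\|r_s\|_\infty^2=\mathcal E_t^2$. In particular $|\bar r|\le\mathcal E_t$.

*Orthogonality.* Let $\mathcal W_s$ be the orthogonal complement of $\mathcal U_s$ in $\mathcal V_s$, with $\mathcal W_0=\{0\}$. Truncating an element of $\mathcal U_s$ after step $s-1$ gives an element of $\mathcal U_{s-1}$. Therefore $\mathcal W_{s-1}\subset\mathcal W_s$. Put
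$$b^s=\operatorname{proj}_{\mathcal W_s}\bar r,\qquad d^s=b^s-b^{s-1}.$$
Then $d^s$ belongs to $\mathcal W_s$ and is orthogonal to $\mathcal W_{s-1}$. So the $d^s$ are pairwise orthogonal, and $\sum_s|d^s|^2\le\mathcal E_t^2$.

*Dimension.* Let $k<s$, and let $g$ be the projection of $d^s$ onto $\mathcal V_k$. Since $d^s$ is orthogonal to $\mathcal W_k$, we have $g\in\mathcal U_k$. Let $\mathcal U_k^0\subset\mathcal U_k$ correspond to the paths with $u_k=0$. Such a path can be continued by zeros, so $\mathcal U_k^0\subset\mathcal U_s$, and $g$ is orthogonal to $\mathcal U_k^0$. Thus $g$ lies in the orthogonal complement of $\mathcal U_k^0$ in $\mathcal U_k$. This space has dimension at most $m$ and does not depend on $s$.

*Projection errors.* Equation (7) can be written $\hat v_s=\Gamma_s(\bar r-b^s)$. As $b^{s-1}$ vanishes at step $s$, we also have $\bar r_s+\gamma P_s\hat v_{s-1}=\Gamma_s(\bar r-b^{s-1})$. Subtracting gives
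$$\epsilon_s=\bar r_s-r_s-\Gamma_sd^s .$$
By (3) and (6),
$$\bar\epsilon_t\le(1+\sqrt\kappa)\,\mathcal E_t+\sqrt\kappa\sum_{q\le s}\omega_q\|d^s_q\|_{\xi_q}.$$
Write $d^s=y_se^s$ with $y_s=|d^s|$, taking $e^s=0$ when $d^s=0$. The $e^s$ satisfy the assumptions of Lemma 2, we have $\|y\|_2\le\mathcal E_t$, and the last sum equals $\sum_{q\le s}\sqrt{\omega_q}\,a_{qs}y_s$. Its terms with $q=s$ total at most $\mathcal E_t$ by the Cauchy–Schwarz inequality. The others total at most $\Lambda\mathcal E_t$ by Lemma 2. $\blacksquare$

We can now treat control. Consider a finite MDP with optimal value $v^*$. At step $s$, let $\mathcal T_s$ be the operator of a policy $\pi_s$ that is greedy for $\hat v_{s-1}$. Following Scherrer & Lesner (2012), we output a non-stationary policy: $\sigma_t$ plays $\pi_t,\pi_{t-1},\dots,\pi_1$ and then some fixed policy $\sigma_0$. Write $v^{\sigma_t}$ for its value.

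**Proposition 4.** *Let $\eta=\limsup_t\operatorname{dist}(v^{\sigma_t},S)$. Value iteration with the recursive BR rule satisfies*
$$\limsup_t\|v^*-\hat v_t\|_\infty\le\frac{2K\eta}{1-\gamma},\qquad\limsup_t\|v^*-v^{\sigma_t}\|_\infty\le\frac{4K\eta}{1-\gamma}.$$

**Proof.** We have $v^{\sigma_s}=\mathcal T_sv^{\sigma_{s-1}}$. For $s\ge1$, let $u_s$ be a point of $S$ closest to $v^{\sigma_s}$. Then $\limsup_s\|\delta_s(u)\|_\infty\le2\eta$, so $\limsup_t\mathcal E_t\le2\eta$.

Let $\mathcal T^*$ be the optimality operator. By greediness,
$$\hat v_s=\mathcal T^*\hat v_{s-1}+\epsilon_s=\mathcal T_s\hat v_{s-1}+\epsilon_s .$$
Both operators are $\gamma$-contractions in max-norm. Hence $\|\hat v_t-v^*\|_\infty$ and $\|\hat v_t-v^{\sigma_t}\|_\infty$ are each at most $H\bar\epsilon_t+O(\gamma^t)$. Proposition 3 concludes. $\blacksquare$

In particular, the bounds hold for any $\eta$ such that the features approximate the value of every non-stationary policy to within $\eta$.

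No other rule can improve much on Propositions 2 and 3, even if it knows all the transition matrices in advance.

**Proposition 5.** *(1) Let $m$ be a power of two, $S=F_m$ and $P_s=I$. For any directions $X_1,\dots,X_t$, there is a reward $r$ with $\|r\|_\infty=1$, the same at every step, for which*
$$\|\hat v_t\|_\infty\ge(1-\gamma^t)\,H\sqrt{m/2}.$$

*(2) Let $m\ge1$, $\gamma\ge1/2$ and $t\ge2H$. There are at most $m$ features and matrices $P_1,\dots,P_t$ such that, for any directions $X_1,\dots,X_t$, some rewards give*
$$\mathcal E_t\le1\qquad\text{and}\qquad\bar\epsilon_t\ge\tfrac1{13}\min\{m,\sqrt{mH}\}.$$

**Proof.** (1) Here $\hat v_t=\sum_s\gamma^{t-s}\Pi_{X_s}r$. A convex combination of projections onto $F_m$ is a projection onto $F_m$, so Lemma 1 applies.

(2) Let $n=\min\{m,\lfloor H\rfloor\}$, and let $k$ be the largest power of two with $kn\le m$. Vectors consist of blocks numbered $0,1,\dots,n$, each in $\mathbb R^{2k}$. Take $S=\{0\}\times F_k^n$. Let $j(s)\in\{1,\dots,n\}$ be congruent to $s$ modulo $n$. The matrix $P_s$ overwrites block 0 with block $j(s)$, sets block $j(s)$ to zero, and leaves the other blocks unchanged.

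For each $s\in\{n+1,\dots,t\}$, choose $z_s\in\mathbb R^{2k}$ with $\|z_s\|_\infty\le1$. Pay $z_s$ as a reward in block $j(s)$ at the steps $s-n,\dots,s-1$. There are no other rewards. Two payments in the same block never overlap, so all rewards have norm at most 1. The zero path shows that $\mathcal E_t\le1$.

The iterates are linear in the rewards. Block $j(s)$ of $\hat v_{s-1}$ can thus be written $\sum_qG_{sq}z_q$, for linear maps $G_{sq}$ with range in $F_k$. Since $\hat v_s$ and $r_s$ vanish on block 0,
$$\|\epsilon_s\|_\infty\ge\gamma\Big\|\sum_qG_{sq}z_q\Big\|_\infty .$$

Suppose that $z_s\in F_k$ and that all other $z_q$ vanish. Then $v_1,\dots,v_{s-1}$ belong to $S$, so $\hat v_{s-1}=v_{s-1}$. Block $j(s)$ of this vector is $hz_s$, where $h=1+\gamma+\dots+\gamma^{n-1}$. It follows that $G_{ss}/h$ is a projection onto $F_k$.

By Lemma 1, we can choose each $z_s$ so that $\|G_{ss}z_s\|_\infty\ge h\sqrt{k/2}$. Multiply these vectors by independent random signs. Jensen's inequality, applied conditionally on the sign of $z_s$, gives $\mathbb E\|\epsilon_s\|_\infty\ge\gamma h\sqrt{k/2}$. Some choice of signs therefore achieves
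$$\bar\epsilon_t\ge(1-\gamma^{t-n})\,\gamma\,h\sqrt{k/2}.$$

It remains to bound the factors. From $\gamma\le e^{-1/H}$ and $n\le H\le t-n$, we get $1-\gamma^{t-n}\ge1-e^{-1}$ and $h\ge(1-e^{-1})n$. Moreover $k\ge m/(2n)$, and $n\ge\frac23\min\{m,H\}$ because $H\ge2$. Hence
$$\bar\epsilon_t\ge\tfrac14(1-e^{-1})^2\sqrt{mn}\ge\tfrac1{13}\min\{m,\sqrt{mH}\}.\qquad\blacksquare$$

Part (1) shows that the constant $\sqrt{2m}\,H$ of Proposition 2 is optimal within a factor 2 when $m$ is a power of two. Part (2) and Proposition 3 together show that **the best factor $K$ achievable by any rule is of order $\sqrt{mH}$ for $2\le H\le m$**. For longer horizons it is at least of order $m$, and **it remains $O(m^{3/2})$ however close $\gamma$ is to 1**. In that range our bounds differ by a factor of order $\min\{\sqrt{\ln(1+H/m)},\sqrt m\}$, which we have not been able to remove.

The earlier guarantees for fitted value iteration that we know of restrict the approximation scheme or its interaction with the dynamics. Gordon (1995) and Tsitsiklis & Van Roy (1996) ask for a fit that expands the max-norm little or not at all. Zanette et al. (2019) allow some extrapolation, with a bound that is exponential in the horizon unless the extrapolation coefficient is close to 1. Munos & Szepesvári (2008) assume a small inherent Bellman error. Propositions 2 and 3 need none of these conditions.

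More recently, van der Laan & Kallus (2026a) obtained a contraction for a fixed policy by weighting the regression with a discounted occupancy measure. They also applied reweighting to entropy-regularized control (2026b). Example 1 shows that weights depending only on the current policy cannot handle arbitrary changes of policy.

Policy iteration avoids the inherent Bellman error by evaluating each policy in full, either through its BR (Munos, 2003) or through rollouts (Lattimore et al., 2020). Our use of Kiefer–Wolfowitz distributions follows the latter work. With rollouts, Weisz et al. (2022) reach a loss of order $\sqrt m\,H\eta$ up to logarithms, and they only need to approximate stationary policies. Proposition 4 does not improve on that bound. It shows that a linear dependence on $H$ is also available to value iteration, with one Bellman step and one linear projection per policy.

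Several of our tools are known in other settings. Proposition 1 is the least squares derivation of a Kalman filter for the descriptor system $\Phi w_s=r_s+\gamma P_s\Phi w_{s-1}+\text{noise}$ (Nikoukhah et al., 1992), and the $d^s$ correspond to its innovations. Kalman filters have been used to estimate a value function from sampled transitions (Choi & Van Roy, 2006; Geist & Pietquin, 2010), whereas here the time of the filter is the iteration count. In model reduction, Choi & Carlberg (2019) minimize residuals over whole trajectories. Bond & Daniel (2008) and Amsallem & Farhat (2012) stabilize a time-invariant reduced model by changing its projection direction.

Finally, the dimension condition of Lemma 2 is the Hankel rank condition for time-varying systems (Dewilde & van der Veen, 1998). The second bound of that lemma is a time-varying analogue of the comparison of gains by Boyd & Doyle (1987). To our knowledge, the bounds of Propositions 2–4 and the lower bound of Proposition 5(2) are new.

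## 5. A Comparison with TD and BR

We return to the setting of Scherrer (2010). There is one operator $\mathcal Tf=r+\gamma Pf$, with fixed point $v$, and one arbitrary distribution $\xi>0$. Let $C(\xi)=\max_{i,j}p_{ij}/\xi_j$ be the concentration coefficient, which is at least 1. Jensen's inequality gives $\|Pf\|_\infty\le\sqrt{C(\xi)}\,\|f\|_\xi$. Hence $\|P^k\|_\xi\le\sqrt{C(\xi)}$ for all $k\ge0$.

**Proposition 6.** *Run the recursive BR rule with $\mathcal T_s=\mathcal T$ and $\xi_s=\xi$. The directions converge to some $X$, and $\Pi_X\mathcal T$ is a $\sqrt\gamma$-contraction of $S$ for a quadratic norm. The iterates converge to its fixed point $\hat v_X$, which satisfies*
$$\|v-\hat v_X\|_\xi\le\frac{\sqrt{C(\xi)}}{1-\gamma}\,\min_{f\in S}\|f-\mathcal Tf\|_\xi .$$

**Proof.** Condition (3) holds with $\kappa=1/\min_i\xi_i$. By the proof of Proposition 1, $w'A_tw$ is the minimum of $J_t$ for zero rewards over the paths ending at $\Phi w$. Inserting a zero at the start of such a path does not change its cost, so $A_{t+1}\preceq A_t$. By (6), $\|\Phi w\|_\infty^2\le\kappa H\,w'A_tw$. Thus $A_t$ converges to a positive definite matrix $A$. It follows that $Q_t$ converges to some $Q$, that $X_t\to X=Q\Phi$, and that $A=\Phi'Q\Phi$.

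The projection $\Pi_X$ is orthogonal for the form $f'Qf$, so it does not increase this form. Taking $f=\gamma P\Phi w$ and $z=w$ in (5), and passing to the limit, gives
$$f'Qf\le\gamma\,w'Aw=\gamma\,(\Phi w)'Q(\Phi w).$$
This proves the contraction. The affine maps $\Pi_{X_t}\mathcal T$ converge to this contraction, so the iterates converge to its fixed point.

Let $u$ minimize $J_t$. Since $\hat v_t-v_t=\sum_s\gamma^{t-s}P^{t-s}\delta_s(u)$, we have $\|\hat v_t-v_t\|_\xi^2\le C(\xi)\,H\,J_t(u)$. For any $f\in S$, the cost of the path $(0,f,\dots,f)$ tends to $H\|f-\mathcal Tf\|_\xi^2$. Letting $t\to\infty$ gives the bound. $\blacksquare$

This is the performance guarantee that Scherrer (2010) states for BR and shows to be impossible for TD in general. The rate $\sqrt\gamma$ is also the one that van der Laan & Kallus (2026a) obtain with the $\gamma$-discounted occupancy measure. Here it comes from three $m\times m$ moment matrices under the given $\xi$.

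As an illustration, take the first example of Scherrer (2010). Both states lead to state 2, $\Phi=(1\ \ 2)'$ and $\xi$ is uniform. The TD iteration multiplies the weight by $6\gamma/5$, so it is singular at $\gamma=5/6$ and unstable beyond. For the recursive BR rule, $A$ is the positive root of
$$A^2+(4\gamma-\tfrac52)A-\gamma=0,$$
and the multiplier is $3\gamma/(A+4\gamma)$. It is about $0.64$ at $\gamma=5/6$ and tends to $2/3$ as $\gamma\to1$.

## 6. Conclusion and Future Work

The divergence of projected value iteration can always be removed by changing the direction of projection, without changing the features. The direction must depend on past policies (Example 1), and one $m\times m$ matrix is enough memory. The resulting iteration computes the end point of the path with the smallest weighted Bellman Residual. Its mean projection error exceeds the best residual by a factor that is bounded independently of the horizon (Proposition 3). This factor has the optimal order when $2\le H\le m$ (Proposition 5).

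Our analysis assumes exact moments. Like BR, the rule involves $\Phi'P'\Xi P\Phi$, whose estimation generally requires two independent successors of each sampled state. Moreover, finding a distribution with $\kappa=2m$ may require a pass over all states. Propositions 2–4 apply to any distributions that satisfy (3), with the corresponding $\kappa$, but we have not studied their sample complexity.

Two questions remain on the theoretical side. The first is the exact order of the best factor $K$ as $\gamma\to1$, which lies between $m$ and $m^{3/2}$. The second concerns control. Proposition 5(2) bounds the projection errors of a time-dependent problem, and we do not know whether the loss of the output policy in a stationary MDP obeys a similar lower bound.
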